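\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\nor}{\mathrm{normalize}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wn}[1]{\lVert #1\rVert_{\mathrm w}}
\newcommand{\sn}[1]{\lVert #1\rVert_{L^2}}

\title{Weight-Sharing Autoencoders That Reconstruct Well\\ Miss the Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Wong and Hegde showed that gradient descent on a two-layer weight-sharing autoencoder approaches the dictionary of a $k$-sparse generative model up to an error floor. We determine how far the choice of a sparsifying activation can lower this floor, for dictionaries with $\Theta(n)$ atoms in $\R^n$. With hard thresholding and a random dictionary, the squared Frobenius error is $(4+o(1))(k-1)^2/n$, even with infinitely many noiseless samples. For non-negative coefficients, no activation does better in the worst case: every activation that differs from the identity on the range of the coefficients has error $\Omega(1)$ under some coefficient law. For signed coefficients, exactly three kinds of activation cancel the leading error under every law: multiples of the sign, $z/2$, and $(8z-z^3)/22$. Finally, an activation tuned to a known regular density can escape the floor only by giving up reconstruction accuracy. For raised-cosine densities we determine the required loss of accuracy within a factor of six.
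\end{abstract}

\section{Introduction}

\subsection{Motivation}

An autoencoder is trained to reconstruct its input, but its weights are often read as the features that generated the input. Nguyen, Wong and Hegde~\cite{nwh} gave one of the first justifications of this practice. They considered samples $y=Ax^*$, with an incoherent dictionary $A\in\R^{n\times m}$ and a $k$-sparse code $x^*$. For normalized gradient descent started near $A$, their Theorem~4 states that
\[
\norm{W^{t+1}-A}_F^2\le(1-\tau)\norm{W^t-A}_F^2+\text{floor}.
\]
The floor is $O(mk^2/n^2)$ for signed codes and $O(k^3/m)$ for non-negative codes.

This floor is not statistical. It is present with infinitely many samples, and other algorithms avoid it~\cite{agmm,noodl}. It could come from slack in the analysis. It could also come from the activation and the bias, the two design choices that~\cite{nwh} identifies as decisive. We ask how small the error can be made when these are chosen freely.

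\subsection{Our contributions}

We take $m=\Theta(n)$ and allow any activation that vanishes near zero and is smooth on the range $J$ of the coefficient magnitudes. Our main tool is a formula for the stationary points near $A$. It shows that their displacement from $A$ is governed by two scalars, which depend only on the activation and the coefficient law. We then find all activations for which these scalars vanish. Table~\ref{tab} gives the outcome.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Activation on $J$ & Signed codes & Non-negative codes\\
\midrule
$z$ (hard thresholding) & $\Theta(k^2/n)$ & $\Theta(k^2/n)$\\
constant & $n^{-\omega(1)}$ & $\Omega(1)$\\
$z/2$ & $O(k^4/n^3)$ & $\Omega(1)$\\
$(8z-z^3)/22$ & $o(k^2/n)$ if $J\subset(0,2]$ & $\Omega(1)$\\
any other & $\Omega(k^2/n)$ & $\Omega(1)$\\
\bottomrule
\end{tabular}
\caption{Squared Frobenius error of the stationary points near a random dictionary, in the worst case over coefficient laws. In our non-negative regime, $k^2/n\to0$.}
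\label{tab}
\end{table}

We draw three conclusions.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For signed codes, the floor $mk^2/n^2$ of~\cite{nwh} is tight for all $2\le k=o(n/\log n)$. Only three kinds of activation can improve it.
\item For non-negative codes, in the regime stated in Section~\ref{sec:model}, the floor $k^3/m$ can be improved to $k^2/m$ and no further. Hard thresholding is the only optimal activation.
\item Knowing the coefficient law does not help an autoencoder that reconstructs well. For a regular density, every activation with small reconstruction error has dictionary error $\Omega(k^2/n)$, in both models.
\end{enumerate}

\subsection{Techniques}

A lower bound requires the exact coefficient of a term that an upper bound can discard. We fix the support of the code and expand the gradient to first order in the off-diagonal Gram matrix of the active atoms. We then average over supports.

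Entrywise Taylor bounds suffice when $k$ is small, but they lose powers of $k$. For signed codes we avoid this loss by applying the Poincar\'e inequality to the random signs, which gives estimates independent of $k$. Requiring the leading coefficient to vanish under every law then gives a functional equation for the activation, which we solve.

\subsection{Comparison with prior work}

The results of~\cite{nwh} and their extension to group sparsity~\cite{group} are upper bounds. So is the result of Rangamani et al.~\cite{rang} that the gradient is asymptotically small near $A$. We take the notions of nearness and code consistency, and the pattern of the convergence proof, from~\cite{agmm,nwh}. We recompute the gradient, because the calculation in~\cite[Appendix B.2]{nwh} omits the terms $\E[x_j^{*2}]$ with $j\ne i$, which have the same order as the floor. Modified update rules and iterative encoders that reduce or remove the bias appear in~\cite{agmm,noodl,pudle}.

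The closest work is by Schnass. For the K-SVD criterion with one-term approximations, on signals that are not exactly one-sparse, she showed that $A$ can be locally optimal only if every atom is an eigenvector of $AA^T$~\cite{schnass14}. This is the condition $\Phi=0$ below. She then removed the obstruction by using signed means~\cite{schnass15}. The constant activation essentially implements her method, and we do not claim its lack of bias as new.

More recently, Costa and Tolooshams~\cite{costa} showed that a tied gradient step moves two co-active atoms toward orthogonality. Other work gives limits on the \emph{codes} that a one-layer encoder can produce~\cite{oneill,cui}. To our knowledge, no earlier result gives a matching lower bound for the floor of~\cite{nwh}, or bounds the dictionary error from below over all such activations.

\section{Preliminaries}

\paragraph{Notation}
For a matrix $V$, we write $V_i$ for a column, $V_S$ for a set of columns, and $\norm V$ for the spectral norm. If $V$ is square, $V^\circ$ is its off-diagonal part. The all-ones vector is $\one$, and $\odot$ is the entrywise product. The symbols $O_F(r)$ and $o_F(r)$ denote matrices of Frobenius norm $O(r)$ and $o(r)$, and $\negl$ denotes a quantity of norm $n^{-\omega(1)}$. Limits are taken as $n\to\infty$, with the activation and the coefficient law fixed. All estimates are uniform over column indices and over the neighborhood $\cN$ defined below.

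\subsection{Two-Layer Autoencoders}

The autoencoder computes $x=\sigma(W^Ty)$ and outputs $Wx$, where $W\in\R^{n\times m}$ has unit columns. Fix $\lambda>0$ and an open interval $J\subset(\lambda,\infty)$ that contains $1$.

\begin{Definition}
An \emph{activation} is a measurable function $\sigma$ of at most polynomial growth that vanishes on $(-\lambda,\lambda)$, is $C^3$ on $J$, and is not identically zero on $J$. For signed codes we also require $\sigma$ to be odd.
\end{Definition}

A fixed bias is absorbed into $\sigma$. Examples are hard thresholding $z\,1_{|z|\ge\lambda}$ and, for non-negative codes, $\mathrm{ReLU}(z-\lambda)$. The symbol $\sigma'$ denotes the derivative on $(-\lambda,\lambda)$ and on $J$, and also on $-J$ for signed codes. Elsewhere it may be any measurable function of polynomial growth. The population gradient of $\frac12\norm{y-Wx}^2$ and the update are
\begin{equation}\label{eq:grad}
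g_i=-\E\bigl[\bigl(x_iI+\sigma'(W_i^Ty)\,yW_i^T\bigr)(y-Wx)\bigr],\qquad W^{t+1}=\nor\bigl(W^t-\zeta g(W^t)\bigr),
\end{equation}
where $\nor$ rescales each column to unit length. For thresholding and ReLU, this is the rule analyzed in~\cite{nwh}.

\subsection{Generative Model}\label{sec:model}

Samples are noiseless: $y=Ax^*$. We assume the following.
\begin{enumerate}
\item[A1.] The support $S$ of $x^*$ is a uniform $k$-subset of $[m]$, with $k\ge2$. The nonzero entries are independent copies of a variable $\xi$, with $|\xi|\in[a_1,a_2]\subset J$. We write $\kappa_1=\E\xi$ and $\kappa_2=\E\xi^2$.
\item[A2.] The dictionary has unit columns, $m=\Theta(n)$, $\norm A=O(1)$, and $|\langle A_i,A_j\rangle|\le\mu/\sqrt n$ for $i\ne j$.
\item[A3.] A radius $\delta=\delta_n$ is given, with $k/m\le\delta^2$.
\end{enumerate}

\noindent\textbf{Signed codes:} The law of $\xi$ is symmetric and, as in~\cite{nwh}, $\kappa_2=1$. We assume $\mu/\sqrt n\le\delta^2$ and $\delta^2\log n\to0$.

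\medskip
\noindent\textbf{Non-negative codes:} Here $\xi>0$. We assume $\mu/\sqrt n\le\delta$ and $k^2\delta\to0$.

\medskip
When $\mu=O(\sqrt{\log n})$, a suitable $\delta$ exists for every $k=o(n/\log n)$ in the signed model, and for every $k=o(n^{1/5})$ in the non-negative model. The condition $k^2\delta\to0$ is stronger than the condition $k\delta^2=O(1)$ of~\cite{nwh}.

Throughout, we put
\[
\Delta=W-A,\qquad H=A^TA-I,\qquad p=\frac km,\qquad q=\frac{k-1}{m-1},\qquad q'=\frac{k-2}{m-2}.
\]
Note that $q^2m=\Theta(k^2/n)$. Let $\cP_WV$ be the matrix with columns $(I-W_iW_i^T)V_i$, and let $\cP=\cP_A$.

\begin{Definition}
The set $\cN$ consists of the matrices $W$ with unit columns and $\max_i\norm{\Delta_i}\le\delta$. In the signed model we also require $\norm\Delta\le2\norm A$. A \emph{stationary point} is a $W\in\cN$ with $\cP_Wg(W)=\negl$.
\end{Definition}

Every fixed point of~\eqref{eq:grad} in $\cN$ is stationary, whatever the step size. The geometry of the dictionary enters through
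\[
\Phi=\cP(AH).
\]
This is one quarter of the gradient, on the product of spheres, of the frame potential $\norm{A^TA}_F^2$~\cite{bf}. Since $\Phi=AH-A\,\diag(A^TAH)$, we have $\norm\Phi=O(1)$ and $\norm\Phi_F=O(\sqrt m)$.

\begin{Definition}
The dictionary is \emph{unbalanced} if $\norm\Phi_F^2=\Omega(m)$ and $\norm{A\one}^2=\Omega(m)$.
\end{Definition}

Section~\ref{sec:ex} shows that random dictionaries are unbalanced, and gives an explicit example with $\mu=1$. Our results can be summarized as follows.

\begin{Theorem}[informal]
On an unbalanced dictionary, every activation has squared error $\Omega(k^2/n)$ under some coefficient law. There are three exceptions for signed codes and none for non-negative codes.
\end{Theorem}

\begin{Theorem}[informal]
On an unbalanced dictionary and for a regular coefficient density, every activation with small reconstruction error has squared error $\Omega(k^2/n)$.
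\end{Theorem}

\section{Encoding Stage}

We first check that the encoder works throughout $\cN$. Our lower bounds are therefore not caused by mistakes in the support.

\begin{Theorem}[Code consistency]\label{thm:code}
There is $\epsilon=o(1)$ such that the following holds for every fixed $\epsilon_0>0$ and every $W\in\cN$. With probability $1-\negl$,
\[
\norm{W^Ty-x^*}_\infty\le\epsilon_0,\qquad \norm{A_S^TA_S-I}\le\epsilon,\qquad\norm{\Delta_S}\le\epsilon.
\]
For non-negative codes and large $n$, these bounds hold surely. In both models,
\[
\frac{\E\norm{y-Wx}^2}{\E\norm y^2}=D+o(1),\qquad\text{where } D=\frac{\E(\xi-\sigma(\xi))^2}{\kappa_2}.
\]
\end{Theorem}

\begin{proof}
For non-negative codes, the entries of $W^TA-I$ are at most $2\delta$ in magnitude. The three quantities are thus at most $2a_2k\delta$, $k\delta$ and $\sqrt k\delta$.

Now consider signed codes. Row $i$ of $W^TA-I$ is the transpose of $H_i+A^T\Delta_i$, and $\norm{A^T\Delta_i}=O(\delta)$. The numbers $\delta^{-4}H_{ij}^2$ lie in $[0,1]$. Sampling without replacement has smaller exponential moments than sampling with replacement~\cite[Theorem 4]{hoeffding}, so
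\[
\E\exp\Bigl(\delta^{-4}\sum_{j\in S}H_{ij}^2\Bigr)\le\exp\bigl(2p\delta^{-4}\norm{H_i}^2\bigr)=\exp\bigl(O(\delta^{-2})\bigr).
\]
Hence $\sum_{j\in S}H_{ij}^2=O(\delta^2)$, except with probability $e^{-1/\delta^2}$. Given such an $S$, Hoeffding's inequality bounds the probability of $|W_i^Ty-x_i^*|>\epsilon_0$ by $2e^{-\Omega(\epsilon_0^2/\delta^2)}$. A union bound over $i$ proves the first claim.

For the other two claims we use the following consequence of Tropp's theorem on random principal submatrices~\cite{tropp}. Let $G$ be symmetric and $m\times m$, let $S'$ contain each index independently with probability $p$, and let $r\ge\max(2,2\log m)$. Then, with an absolute constant $C$,
\[
\bigl(\E\norm{G_{S'\times S'}}^r\bigr)^{1/r}\le C\bigl(r\max_{i,j}|G_{ij}|+\sqrt{pr}\,\norm G\bigr).
\]
Take $G=H$ or $G=\Delta^T\Delta$, and $r=\sqrt{\log n}/\delta=\omega(\log n)$. Both matrices have norm $O(1)$ and entries at most $\delta^2$ in magnitude. Since $r\delta^2\to0$, Markov's inequality gives $\norm{G_{S'\times S'}}=o(1)$, except with probability $e^{-r}$. With probability at least $1/2$ we have $|S'|\ge k$, and a random $k$-subset of $S'$ is then distributed as $S$. So the same bound holds for $S$, except with probability $2e^{-r}$.

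On the event just described, with $\epsilon_0$ small, $x$ is supported in $S$ and $\norm{x-\sigma(x^*)}=O(\epsilon_0\sqrt k)$. Therefore
\[
\norm{y-Wx}=\norm{x^*-\sigma(x^*)}+O\bigl((\epsilon+\epsilon_0)\sqrt k\bigr),\qquad \norm y=(1+O(\epsilon))\norm{x^*}.
\]
By polynomial growth, the complementary event contributes $\negl$. Since $\epsilon_0$ is arbitrary, the last claim follows.
\end{proof}

\section{Learning Stage}

Let $\psi(z)=z\sigma(z)-\sigma(z)^2/2$. This is the amount by which a single neuron with input $z$ lowers the loss. With all functions evaluated at $\xi$, define
\[
\alpha=\E[\xi\sigma],\qquad\beta=\E\sigma',\qquad\gamma=\E[\xi\psi'],\qquad\nu=\E\sigma^2,\qquad\bar\sigma=\E\sigma,
\]
\[
c_0=\bar\sigma^2-\kappa_1\E\psi',\qquad c_1=3\alpha\beta-\kappa_2\E\psi''.
\]
The constant $\gamma$ measures the pull toward $A$. The constant $c_0$ measures a push along the mean of the data, and $c_1$ measures a push along $\Phi$. For signed codes, $c_0=\bar\sigma=0$. For hard thresholding, $c_0=0$, $\gamma=\nu=\kappa_2$ and $c_1=2\kappa_2$.

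\begin{Theorem}[Displacement]\label{thm:disp}
Fix an activation and a coefficient law.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $c_0\ne0$, every stationary point satisfies
\[
\norm{W-A}_F\ge\frac{|c_0|}{1+|\gamma|+\nu}\cdot\frac{\norm{A\one}}{\sqrt m}-o(1).
\]
\item If $c_0=0$, every stationary point satisfies
\[
(|\gamma|+o(1))\norm{W-A}_F\ge|c_1|\,q\norm\Phi_F-o(q\sqrt m).
\]
If also $\gamma>0$, then $W=W^*+o_F(q\sqrt m)$, where $W^*=A-(c_1/\gamma)\,q\,\Phi$.
\item In each of the two cases below, the iterates~\eqref{eq:grad} stay in $\cN$ and satisfy
\[
\norm{W^t-W^*}_F\le\theta^t\norm{W^0-W^*}_F+o(q\sqrt m).
\]
\begin{enumerate}[label=(\alph*)]
\item The codes are signed, $\gamma>0$, $W^0\in\cN$, and $\zeta=\eta m/k$ for a constant $\eta>0$ with $\eta\nu\le1$. Here $\theta<1$ is a constant.
\item The codes are non-negative, $\sigma(z)=z$ on $J$, $\max_i\norm{W_i^0-A_i}\le\delta/2$, and $\zeta=m/(\kappa_2k^2)$. Here $\theta=1-1/(2k)$.
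\end{enumerate}
\end{enumerate}
\end{Theorem}

The theorem rests on the following expansion, which is proved in Appendix~\ref{app:grad}.

\begin{Lemma}\label{lem:grad}
For $W\in\cN$,
\[
g_i/p=-\gamma_iA_i+\nu_iW_i+qc_0(A\one-A_i)+q\bar\sigma^2\Delta\one+B_i,
\]
where $\gamma_i=\gamma+o(1)$, $\nu_i=\nu+o(1)$, $\max_i\norm{B_i}=o(\delta)$, and
\[
B=c_1qAH+o_F\bigl(\norm\Delta_F+q\sqrt m\bigr).
\]
For non-negative codes, $\gamma_i-\gamma$ and $\nu_i-\nu$ are $O(k\delta)$.

For signed codes, $\norm B=o(1)$ and $B=B^*+o_F(\norm\Delta_F)+\negl$, where $B^*$ is the value of $B$ at $W=A$. In that model, $B^*=\negl$ if $\sigma$ is constant on $J$, and $B^*=\frac12qq'A(H^2)^\circ+\negl$ if $\sigma(z)=z/2$ on $J$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:disp} (i) and (ii)]
We have $\norm{\cP_WV-\cP V}_F\le2\delta\norm V_F$ for every $V$. Also $\langle W_i,\Delta_i\rangle=\norm{\Delta_i}^2/2$, and $\norm{\cP(a\one^T)-a\one^T}_F=\norm{A^Ta}$ for every vector $a$. Since $m^{-1/2}\le\delta$, it follows that
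\begin{equation}\label{eq:proj}
\cP_W\Delta=\Delta+O_F(\delta\norm\Delta_F),\qquad\cP_W(a\one^T)=a\one^T+O_F(\delta\norm{a\one^T}_F),
\end{equation}
and the same holds with $\cP$ in place of $\cP_W$.

Apply $\cP_W$ to Lemma~\ref{lem:grad}, using $\cP_WW=0$ and $-\cP_WA=\cP_W\Delta$. The terms with $c_0$ and $\bar\sigma$ occur only for non-negative codes, where $qm\delta\to0$ and $q\sqrt m\to0$. With $L=\gamma I+q\bar\sigma^2\one\one^T$, stationarity therefore gives
\begin{equation}\label{eq:stat}
\Delta L+qc_0A\one\one^T+c_1q\Phi=o_F\bigl(\norm\Delta_F+q\sqrt m+|c_0|\bigr).
\end{equation}

For (i), note that $qm\ge1$, that $\norm L\le qm(|\gamma|+\nu)$, and that $\norm{qA\one\one^T}_F=qm\norm{A\one}/\sqrt m$. The term $c_1q\Phi$ is $o_F(1)$. Take norms in~\eqref{eq:stat} and divide by $qm$.

For (ii), multiply~\eqref{eq:stat} on the right by $Q=I-\one\one^T/m$. We have $LQ=\gamma Q$, and $\Phi Q=\Phi+O_F(1)$ because $\norm\Phi=O(1)$. This gives the inequality. If $\gamma>0$, then $\norm{L^{-1}}\le1/\gamma$ and $\Phi L^{-1}=\Phi/\gamma+O_F(1)$. Multiplying~\eqref{eq:stat} by $L^{-1}$ first gives $\norm\Delta_F=O(q\sqrt m)$, and then the formula for $W$.
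\end{proof}

Part (iii) is proved in Appendix~\ref{app:dyn}. We now optimize over the activation.

\begin{Theorem}[Non-negative codes]\label{thm:nn}
Let $A$ be unbalanced.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\sigma(z)=z$ on $J$, then under every law, every stationary point has
\[
\norm{W-A}_F^2=(4+o(1))\,q^2\norm\Phi_F^2=\Theta(k^2/n).
\]
\item For every other activation, there is a law with at most two atoms under which every stationary point has $\norm{W-A}_F^2=\Omega(1)$. For $\mathrm{ReLU}(z-\lambda)$, this holds under every law.
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) is Theorem~\ref{thm:disp} (ii) with $c_1/\gamma=2$. For (ii), it suffices by Theorem~\ref{thm:disp} (i) to find a law with $c_0\ne0$.

Suppose that $c_0=0$ for all laws with at most two atoms. Point masses give $\psi'(z)=\sigma(z)^2/z$ on $J$. The uniform law on $\{u,v\}$ then gives
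\[
0=(\sigma(u)+\sigma(v))^2-(u+v)\Bigl(\frac{\sigma(u)^2}u+\frac{\sigma(v)^2}v\Bigr)=-\frac{(v\sigma(u)-u\sigma(v))^2}{uv}.
\]
So $\sigma(z)=cz$ on $J$ for some $c\ne0$. The identity $\psi'=\sigma^2/z$ now reads $2c-c^2=c^2$, and hence $c=1$.

For $\mathrm{ReLU}(z-\lambda)$ we have $\psi'(z)=z$ on $J$, so $c_0=(\kappa_1-\lambda)^2-\kappa_1^2<0$.
\end{proof}

The analysis of~\cite{nwh} did not succeed with a constant ReLU bias, and part (ii) shows that the obstruction is real for $k\ge2$. The remedy in~\cite{nwh} is to let the bias shrink. This cannot beat thresholding, even if each neuron has its own trained bias.

\begin{Proposition}\label{prop:bias}
In the non-negative model, let $x=\sigma(W^Ty+b)$ with ReLU or hard thresholding, where $\norm b_\infty=o(1)$. Suppose that $W$ is stationary for this $b$, and that $x$ has support $S$ with probability $1-\negl$. Then $\norm{W-A}_F\ge2q\norm\Phi_F-o(q\sqrt m)$.
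\end{Proposition}

The proof is in Appendix~\ref{app:bias}. For signed codes, $c_0$ vanishes by symmetry, which leaves room to cancel $c_1$.

\begin{Theorem}[Signed codes]\label{thm:signed}
We have $c_1=0$ under every law if and only if the restriction of $\sigma$ to $J$ is
\[
\text{a constant},\qquad z/2,\qquad\text{or}\qquad(8z-z^3)/22.
\]
Moreover, the stationary points behave as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every other activation, there is a law under which $\norm{W-A}_F^2=\Omega(k^2/n)$ on all unbalanced dictionaries. For hard thresholding on such dictionaries, $\norm{W-A}_F^2=(4+o(1))q^2\norm\Phi_F^2$ under every law.
\item For a constant, $W-A=\negl$.
\item For $z/2$, $W-A=-\frac23qq'\,\cP(AH^2)+o_F(qq'\sqrt m)+\negl$.
\item For the cubic, $\norm{W-A}_F^2=o(k^2/n)$ whenever $a_2\le2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
All integrands in $c_1$ are even. We may therefore work with the law of $|\xi|$, which can be any compactly supported law on $J$ with second moment $1$.

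We use the following fact. If a function $\phi$ has the same mean under all these laws, then it is affine in $z^2$ on $J$. Indeed, for $u<1<v$ in $J$, compare the point mass at $1$ with the admissible law on $\{u,v\}$. This gives
\[
\frac{\phi(u)-\phi(1)}{u^2-1}=\frac{\phi(v)-\phi(1)}{v^2-1},
\]
so all these slopes are equal.

Suppose that $c_1=0$ under every law. Along a mixture of two laws, $c_1$ is a quadratic polynomial in the mixing weight, with leading coefficient $3(\alpha-\tilde\alpha)(\beta-\tilde\beta)$. So any two laws agree in $\alpha$ or in $\beta$. If two laws differ in $\alpha$, then they share $\beta$, and every third law differs in $\alpha$ from one of them. Hence either $\alpha$ or $\beta$ is the same for all laws.

If $\alpha$ is the same for all laws, the fact gives $\sigma=cz+d/z$. The function $3\alpha\sigma'-\psi''$ has mean zero under every law, so it is affine in $z^2$. Its $z^{-4}$ coefficient is $3d^2$. Thus $d=0$, and $\beta$ is also the same for all laws.

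In either case, then, the fact applies to $\sigma'$. It gives $\sigma=d+cz+ez^3$ on $J$, with $\beta=c+3e$. Now $c_1$ is the mean of
\[
3\beta z\sigma-\psi''=3e(\beta+5e)z^4+(3\beta c-12e+12ce)z^2+3d(\beta+2e)z+c^2-2c.
\]
This mean vanishes under every law exactly when the polynomial is a multiple of $z^2-1$.
\begin{itemize}
\item If $e=0$, the conditions are $cd=0$ and $4c^2-2c=0$. They give a constant or $z/2$.
\item If $e\ne0$, the conditions are $c=-8e$, $d=0$ and $88e^2+4e=0$. They give the cubic.
\end{itemize}
This proves the classification in both directions.

Part (i) now follows from Theorem~\ref{thm:disp} (ii). So does part (iv), since the cubic has $\psi'(z)=(288z-56z^3-3z^5)/484>0$ for $0<z\le2$, and hence $\gamma>0$. For (ii) and (iii), repeat the derivation of~\eqref{eq:stat} with the finer estimate in Lemma~\ref{lem:grad}. This gives
\[
\gamma\Delta=-\cP B^*+o_F(\norm\Delta_F+\norm{B^*}_F)+\negl.
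\]
For a constant $c$ we have $\gamma=c\,\E|\xi|\ne0$. For $z/2$ we have $\gamma=3/4$, and $\cP(A(H^2)^\circ)=\cP(AH^2)$.
\end{proof}

The exceptions pay in reconstruction. The activation $z/2$ has $D=1/4$, and a constant has $D\ge\mathrm{Var}|\xi|$. One might hope to avoid this cost by tuning $\sigma$ to the law. Our last theorem rules this out for regular densities. Some regularity is necessary, because the sign has $D=0$ when $|\xi|=1$.

Call a density $f$ supported on $[a_1,a_2]$ \emph{$\ell$-regular} if it is $C^1$ on $\R$ and $C^2$ on $[a_1,a_2]$, and
\[
\ell\ge\max(6,a_2),\qquad\int\frac{f'^2}{f}\le\ell^2,\qquad \ell|f'|\le f''+\ell^2f\ \text{ on }[a_1,a_2].
\]

\begin{Theorem}[Reconstruction forces the floor]\label{thm:rec}
In either model, suppose that $\kappa_2=1$, that $|\xi|$ has an $\ell$-regular density, and that $A$ is unbalanced. For every activation with $D\le1/(4\ell^2)$ and all large $n$, every stationary point satisfies
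\[
\norm{W-A}_F\ge\tfrac15\,q\norm\Phi_F.
\]
\end{Theorem}

\begin{proof}
If $c_0\ne0$, the codes are non-negative and $q\sqrt m\to0$, so Theorem~\ref{thm:disp} (i) gives more than is claimed. Assume $c_0=0$.

Put $\rho(z)=z-\sigma(z)$, so that $\psi=(z^2-\rho^2)/2$ and $D=\int\rho^2f$. Put $R=\int\rho^2(f''+\ell^2f)\ge0$. Both $f$ and $f'$ vanish at $a_1$ and $a_2$. Integration by parts and Cauchy--Schwarz give
\begin{align*}
\alpha&=1-\textstyle\int z\rho f\ge1-\sqrt D\ge\tfrac{11}{12},\\
\beta&=1+\textstyle\int\rho f'\ge1-\ell\sqrt D\ge\tfrac12,\\
\E\psi''&=1-\tfrac12\textstyle\int\rho^2f''=1+\tfrac12\ell^2D-\tfrac12R\le\tfrac98-\tfrac12R,\\
|\gamma|&=\bigl|1+\tfrac12\textstyle\int\rho^2(f+zf')\bigr|\le1+\tfrac1{288}+\tfrac12R.
\end{align*}
Hence $c_1\ge\frac14+\frac12R$ and $|\gamma|\le4.1\,c_1$. Apply Theorem~\ref{thm:disp} (ii).
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{An explicit dictionary}
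Let $n$ be a power of two. Let $A=[\,I_n\ \ U\,]$, where $U$ consists of $n/2$ columns of the orthogonal Hadamard matrix. Then $\mu=1$, $\norm A^2=2$, and $\norm{A\one}\ge\sqrt n-\sqrt{n/2}$.

The projector $\Pi=UU^T$ has diagonal entries $1/2$, and $AH=AH^2=\Pi A$. The columns of $U$ contribute nothing to $\Phi$, and each column of $I_n$ contributes $\Pi_{ii}-\Pi_{ii}^2=1/4$ to $\norm\Phi_F^2$. So $\norm\Phi_F^2=\norm{\cP(AH^2)}_F^2=n/4$, and $A$ is unbalanced. Hard thresholding has squared error $(1+o(1))nq^2$. For signed codes and $k\ge3$, the activation $z/2$ has squared error $(\frac19+o(1))n(qq')^2=\Theta(k^4/n^3)$.

\paragraph{Random dictionaries}
Let the columns be independent and uniform on the sphere. Standard bounds give $\norm A=O(1)$ and $\mu=O(\sqrt{\log n})$ with probability $1-o(1)$. The variable $\norm{A\one}^2$ has mean $m$ and variance $O(m^2/n)$.

Given $A_i$, the column $\Phi_i$ is the sum of the $m-1$ independent vectors $v_j=H_{ij}(I-A_iA_i^T)A_j$. They are rotation invariant in $A_i^\perp$, with $\E\norm{v_j}^2=(1+o(1))/n$ and $\E\norm{v_j}^4=O(n^{-2})$. So $\norm{\Phi_i}^2$ has mean $(1+o(1))m/n$ and variance $O(m/n^2+m^2/n^3)=o(1)$. Hence $\E\bigl|\norm\Phi_F^2-m^2/n\bigr|=o(m)$. With probability $1-o(1)$, the dictionary is therefore unbalanced, and in both models hard thresholding ends at
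\[
\norm{W-A}_F^2=(4+o(1))\frac{(k-1)^2}{n}.
\]

\paragraph{A regular density}
For $0<w\le1$, put $\ell=2\pi/w$ and
\[
f(z)=\frac{1-\cos(\ell(z-a_1))}w\quad\text{on }[a_1,a_1+w].
\]
Choose $a_1$ so that the second moment is $1$, and suppose that this interval lies in $J$. Then $\int f'^2/f=\ell^2$ and $f''+\ell^2f=\ell^2/w\ge\ell|f'|$, so $f$ is $\ell$-regular. Moreover,
\[
\mathrm{Var}|\xi|=w^2\Bigl(\frac1{12}-\frac1{2\pi^2}\Bigr)<\frac{6}{4\ell^2}.
\]
By Theorem~\ref{thm:rec}, every activation with $D\le\mathrm{Var}|\xi|/6$ has squared error $\Omega(k^2/n)$ on unbalanced dictionaries. In contrast, the constant $\E|\xi|$ has $D=\mathrm{Var}|\xi|$, $c_0=c_1=0$ and $\gamma>0$, so its squared error is $o(k^2/n)$ in both models. Up to a factor of six, escaping the floor costs as much as discarding the magnitudes of the coefficients.

\paragraph{Conclusions}
The order $k^2/n$ is the limit for weight-sharing autoencoders that reconstruct these models well. Our results concern a neighborhood of the truth. Apart from Proposition~\ref{prop:bias}, they concern an activation that is shared by all neurons and fixed as $n$ grows. We have not treated untied weights, activations that vary with $n$ or during training, or non-negative codes beyond $k^2\delta\to0$.

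\appendix

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

By Theorem~\ref{thm:code}, with probability $1-\negl$ the neurons outside $S$ have $\sigma=\sigma'=0$, and the inputs of the other neurons have magnitude within $\epsilon_0$ of $[a_1,a_2]$. At the cost of changing $g$ by $\negl$, we may therefore switch off the neurons outside $S$. We may also replace $\sigma$ by a compactly supported $C^3$ function that agrees with it near $[a_1,a_2]$ and is odd in the signed model. We keep the name $\sigma$.

Fix $S$, and write
\[
\bxi=x_S^*,\quad h=A_S^TA_S-I,\quad N=W_S^TA_S-I,\quad M=W_S^TW_S-I,\quad z=(I+N)\bxi.
\]
Then
\begin{equation}\label{eq:NM}
N=h+\Delta_S^TA_S,\qquad M=N+W_S^T\Delta_S.
\end{equation}
For $i\in S$ we have $W_i^T(y-Wx)=z_i-\sigma(z_i)-(M\sigma(z))_i$. Also $\psi'=\sigma+\sigma'\cdot(z-\sigma)$. The gradient conditioned on $S$ is thus $A_S(Z-X)+W_SY$, where
\[
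X=\E_{\bxi}[\bxi\,\psi'(z)^T],\quad Y=\E_{\bxi}[\sigma(z)\sigma(z)^T],\quad Z=\E_{\bxi}[\bxi\,T^T],\quad T=\sigma'(z)\odot M\sigma(z).
\]

For a matrix $R=R(S)$ indexed by $S\times S$, pad it with zeros to size $m\times m$ and put $\bar R=p^{-1}\E_SR$. Let $K=Y+Z-X$, $\gamma_i=(\bar X-\bar Z)_{ii}$ and $\nu_i=\bar Y_{ii}$. Then
\begin{equation}\label{eq:dec}
g/p=-A\,\diag(\gamma_i)+W\diag(\nu_i)+A\bar K^\circ+\Delta\bar Y^\circ+\negl.
\end{equation}
We define $B$ by the first identity of Lemma~\ref{lem:grad}.

\begin{Claim}\label{cl:avg}
If $R$ has zero diagonal, then
\[
\norm{\bar R}\le\max_S\norm R,\qquad\norm{\bar R_i}\le\sqrt q\,\max_S\norm R,\qquad\norm{\bar R}_F^2\le(q/p)\,\E\norm R_F^2.
\]
In particular, if $\norm R_F\le a\norm{\Delta_S}_F+b\norm h_F$ for all $S$, then $\norm{\bar R}_F\le a\sqrt q\norm\Delta_F+bq\norm H_F$.
\end{Claim}

\begin{proof}
For unit vectors $u,v$, we have $\E[\norm{u_S}\norm{v_S}]\le p$, which gives the first bound. For $j\ne i$, Cauchy--Schwarz gives $(\E R_{ji})^2\le pq\,\E R_{ji}^2$. Summing over $j$, or over $i$ and $j$, gives the other two bounds. Finally, $\E\norm{\Delta_S}_F^2=p\norm\Delta_F^2$ and $\E\norm h_F^2=pq\norm H_F^2$.
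\end{proof}

We also use $\bar h=qH$ and $\norm H_F=O(\sqrt m)$.

\subsection{Case (i): Signed codes}

\begin{Claim}\label{cl:fixed}
On the set where $\norm N,\norm M=O(\epsilon)$, the following hold with constants independent of $k$.
\begin{enumerate}[label=(\alph*)]
\item The matrices $X-\gamma I$, $Y-\nu I$ and $Z$ have spectral norm $O(\epsilon)$.
\item The matrices $X,Y,Z$ are $O(1)$-Lipschitz functions of $(N,M)$ in Frobenius norm.
\item If $N=M=h$, then $K^\circ=c_1h+O_F(\epsilon\norm h_F)$.
\end{enumerate}
\end{Claim}

\begin{proof}
For a random vector $U$, put $\wn U=\norm{\E UU^T}^{1/2}$ and $\sn U=(\E\norm U^2)^{1/2}$. Then $\wn{\bxi}=1$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\norm{\E UV^T}\le\wn U\wn V,\qquad\norm{\E UV^T}_F\le\wn U\sn V.
\end{equation}
Let $\bxi^{(l)}$ be $\bxi$ with its $l$th sign flipped, and put $\partial_lF=(F(\bxi)-F(\bxi^{(l)}))/2$. For a vector $U$, let $\partial U$ be the matrix $(\partial_lU_i)_{i,l}$. Given the magnitudes $|\xi_i|$, an odd function $F$ has mean zero. The Poincar\'e inequality on the cube therefore gives
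\begin{equation}\label{eq:poin}
\E F^2\le\E\sum_l(\partial_lF)^2.
\end{equation}
In particular, $\E\langle v,U\rangle^2\le\E\norm{(\partial U)^Tv}^2$ for odd $U$. Put $u=N\bxi$.

\emph{Step 1: the matrix $\partial\phi(z)$.} Let $\phi\in\{\sigma,\sigma',\psi'\}$. Each of these functions is bounded, together with its first two derivatives. For $l\ne i$,
\[
\partial_l\phi(z_i)=\phi'(z_i)N_{il}\xi_l+O(N_{il}^2).
\]
The main terms form the matrix $\diag(\phi'(z))N^\circ\diag(\bxi)$. The errors have absolute row and column sums $O(\epsilon^2)$. The diagonal entries of $\partial\phi(z)$ are bounded. So for every $\bxi$,
\[
\norm{(\partial\phi(z))^\circ}=O(\epsilon),\qquad\norm{\partial\phi(z)}=O(1).
\]

\emph{Step 2: moments.} Let $\phi\in\{\sigma,\psi'\}$, both of which are odd. Let $F=\langle v,\phi(z)\rangle$ with $\norm v=1$. Step 1 gives $\sum_l(\partial_lF)^2=O(1)$ pointwise, so $\E F^2=O(1)$. Apply~\eqref{eq:poin} to $F|F|$, using $\bigl|a|a|-b|b|\bigr|\le(|a|+|b|)|a-b|$. This gives
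\[
\E F^4\le4\,\E\Bigl[F^2\sum_l(\partial_lF)^2\Bigr]=O(1).
\]
Thus $\wn{\phi(z)}=O(1)$, and the vector $w=M\sigma(z)$ satisfies $\E w_i^4=O(\norm{M_i}^4)$. Similarly, $\E\langle v,\bxi\rangle^4=O(\norm v^4)$ for every $v$.

Next let $d_\phi=\phi(z)-\phi(\bxi)$. The off-diagonal part of $\partial d_\phi$ equals that of $\partial\phi(z)$. Its $i$th diagonal entry is $O(|u_i(\bxi)|+|u_i(\bxi^{(i)})|)$, which has second moment $O(\epsilon^2)$. Hence $\wn{d_\phi}=O(\epsilon)$.

Finally, $T=\sigma'(z)\odot w$ is odd, and the discrete product rule gives
\[
\partial T=\diag(\sigma'(z))\,\partial w+\diag(w)\,\partial\sigma'(z)-2\,\partial\sigma'(z)\odot\partial w.
\]
Here $\partial w=M\,\partial\sigma(z)$ has norm $O(\epsilon)$, and the spectral norm is submultiplicative under $\odot$. So $\norm{(\partial T)^Tv}=O(\epsilon\norm v+\norm{w\odot v})$. Since $\E w_i^2=O(\epsilon^2)$, we get $\wn T=O(\epsilon)$.

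\emph{Step 3: part (a).} We have $\E[\bxi\psi'(\bxi)^T]=\gamma I$ and $\E[\sigma(\bxi)\sigma(\bxi)^T]=\nu I$. Part (a) follows from Step 2 and the first bound in~\eqref{eq:cs}.

\emph{Step 4: part (b).} Mark a second pair of matrices, and the quantities derived from it, with tildes. Then $\sn{z-\tilde z}=\norm{N-\tilde N}_F$. The second bound in~\eqref{eq:cs} now handles $X$ and $Y$. For $Z$, write
\[
T-\tilde T=(\sigma'(z)-\sigma'(\tilde z))\odot w+\sigma'(\tilde z)\odot(M-\tilde M)\sigma(z)+\sigma'(\tilde z)\odot\tilde M(\sigma(z)-\sigma(\tilde z)).
\]
The first term has $L^2$ norm $O(\norm{N-\tilde N}_F)$, by Cauchy--Schwarz in each coordinate and the fourth-moment bounds. The second has norm $O(\norm{M-\tilde M}_F)$, because $\wn{\sigma(z)}=O(1)$. The third has norm $O(\norm{N-\tilde N}_F)$. Apply~\eqref{eq:cs} again.

\emph{Step 5: part (c).} Let $N=M=h$. Then $\sum_i\E(u_i^4+w_i^4)=O(\sum_i\norm{h_i}^4)=O(\epsilon^2\norm h_F^2)$. Also $\sn{hd_\sigma}=O(\epsilon\norm h_F)$. Up to errors of $L^2$ norm $O(\epsilon\norm h_F)$, Taylor's theorem therefore gives
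\[
d_{\psi'}\approx\psi''(\bxi)\odot u,\qquad d_\sigma\approx\sigma'(\bxi)\odot u,\qquad T\approx\sigma'(\bxi)\odot h\sigma(\bxi).
\]
In addition, $\norm{\E d_\sigma d_\sigma^T}_F\le\wn{d_\sigma}\sn{d_\sigma}=O(\epsilon\norm h_F)$. Since $h_{ii}=0$, independence gives, for $j\ne i$,
\[
\E[\xi_j\psi''(\xi_i)u_i]=h_{ij}\E\psi'',\qquad
\E[\sigma(\xi_j)\sigma'(\xi_i)u_i]=\E[\xi_j\sigma'(\xi_i)(h\sigma(\bxi))_i]=\alpha\beta h_{ij}.
\]
By~\eqref{eq:cs}, the matrices $X^\circ$, $Y^\circ$ and $Z^\circ$ equal $(\E\psi'')h$, $2\alpha\beta h$ and $\alpha\beta h$, up to $O_F(\epsilon\norm h_F)$. This proves (c).
\end{proof}

We now prove Lemma~\ref{lem:grad} for signed codes. Here $B=A\bar K^\circ+\Delta\bar Y^\circ+\negl$. Supports with $\norm h>\epsilon$ or $\norm{\Delta_S}>\epsilon$ contribute $\negl$ to all averages. On the other supports, \eqref{eq:NM} gives
\[
\norm N,\norm M=O(\epsilon),\qquad\norm{N-h}_F+\norm{M-h}_F=O(\norm{\Delta_S}_F).
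\]
We combine Claim~\ref{cl:avg} with each part of Claim~\ref{cl:fixed}.
\begin{itemize}
\item Part (a) gives $\gamma_i=\gamma+o(1)$, $\nu_i=\nu+o(1)$, $\norm{\bar Y^\circ}=o(1)$, $\norm B=o(1)$, and $\norm{B_i}=o(\sqrt q)=o(\delta)$.
\item Part (b) gives $B-B^*=O_F(\sqrt q\norm\Delta_F)+\Delta\bar Y^\circ+\negl=o_F(\norm\Delta_F)+\negl$.
\item Part (c) gives $B^*=c_1qAH+o_F(q\sqrt m)$.
\end{itemize}

It remains to treat the two special activations. If $\sigma=c$ on $J$, then with probability $1-\negl$ we have $\sigma(z)=\psi'(z)=c\,\mathrm{sgn}(\bxi)$ and $T=0$. So $\bar K^\circ=\negl$. If $\sigma=z/2$ on $J$, we may use the linear function $z/2$ on $S$ at a negligible cost. At $W=A$ this gives
\[
X=\tfrac34(I+h),\qquad Y=\tfrac14(I+h)^2,\qquad Z=\tfrac14(I+h)h,\qquad K=\tfrac12(h^2-I).
\]
Each term of an off-diagonal entry of $h^2$ involves three distinct indices. Hence $\bar K^\circ=\frac12qq'(H^2)^\circ$.

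\subsection{Case (ii): Non-negative codes}

All entries of $N$ and $M$ are $O(\delta)$. So $z_i=\xi_i+O(k\delta)$ and $T_i=O(k\delta)$. This gives the bounds on $\gamma_i$ and $\nu_i$. For $j\ne i$, it also gives
\[
\bar K_{ji}=qc_0+O(qk\delta),\qquad\bar Y_{ji}=q\bar\sigma^2+O(qk\delta).
\]
By~\eqref{eq:dec}, $B=AR_1+\Delta R_2+\negl$, where
\[
R_1=\bar K^\circ-qc_0(\one\one^T-I),\qquad R_2=\bar Y^\circ-q\bar\sigma^2\one\one^T.
\]
The absolute row and column sums of $R_2$ are $O(k^2\delta+q)=o(1)$. So $\Delta R_2=o_F(\norm\Delta_F)$, and its columns have norm $o(\delta)$. The columns of $R_1$ have norm $O(k^2\delta/\sqrt m)=o(\delta)$. It remains to show that
\begin{equation}\label{eq:R1}
R_1=c_1qH+o_F(\norm\Delta_F+q\sqrt m).
\end{equation}

First we reduce to $W=A$. Let $e_i$ be the sum of the $\ell_1$ norms of the $i$th rows of $N-h$ and $M-h$. By~\eqref{eq:NM}, $\sum_ie_i^2=O(k\norm{\Delta_S}_F^2)$. Replacing $(N,M)$ by $(h,h)$ changes $z_i$ by $O(e_i)$ and $T_i$ by $O(e_i+\delta\sum_le_l)$. It thus changes $K_{ji}$ by $O(e_i+e_j+\delta\sum_le_l)$, and $K$ by $O_F(k\norm{\Delta_S}_F)$. By Claim~\ref{cl:avg}, it changes $R_1$ by $O_F(k\sqrt q\norm\Delta_F)=o_F(\norm\Delta_F)$.

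Now let $N=M=h$, and put $r_i=\norm{h_i}_1\le\min(k\delta,\sqrt k\norm{h_i})$. The three expansions in Step 5 above hold pointwise, with error $O(k\delta r_i)$ in coordinate $i$. Taking expectations gives, for $j\ne i$,
\[
K_{ji}=c_0+c_1h_{ij}+\sum_{l\in S\setminus\{i,j\}}(c'h_{il}+c''h_{jl})+O\bigl(k\delta(r_i+r_j)\bigr).
\]
Here $c'$ and $c''$ are constants. The coefficient of $h_{ij}$ collects $2\alpha\beta$ from $Y$, $\alpha\beta$ from $Z$, and $-\kappa_2\E\psi''$ from $-X$.

The error matrix is $O_F(k^2\delta\norm h_F)$, so it averages to $o_F(q\sqrt m)$ by Claim~\ref{cl:avg}. The sum over $l$ averages to
\[
qq'\bigl(c'(H\one)_i+c''(H\one)_j-(c'+c'')H_{ij}\bigr).
\]
These entries form a matrix of Frobenius norm $O(qq'm)=O(qk)=o(q\sqrt m)$. This proves~\eqref{eq:R1}, and with it the lemma. \qed

\section{Proof of Theorem~\ref{thm:disp} (iii)}\label{app:dyn}

Write $\zeta=\eta/p$, and let $\Delta^+$ be the error after one step. Since $c_0=0$, Lemma~\ref{lem:grad} gives $W_i-\zeta g_i=\tau_i(A_i+V_i)$, where
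\[
\tau_i=1-\eta\nu_i+\eta\gamma_i,\qquad V_i=\tau_i^{-1}\bigl((1-\eta\nu_i)\Delta_i-\eta q\bar\sigma^2\Delta\one-\eta B_i\bigr).
\]
When $\tau_i>0$ and $\norm{V_i}=o(1)$, normalization gives
\begin{equation}\label{eq:norm}
\Delta_i^+=(\cP V)_i+O(\norm{V_i}^2).
\end{equation}

\subsection{Case (a): Signed codes}

Put $\theta_0=(1-\eta\nu)/(1-\eta\nu+\eta\gamma)\in[0,1)$. Then
\[
V_i=(\theta_0+o(1))\Delta_i-\Bigl(\frac{1-\theta_0}\gamma+o(1)\Bigr)B_i.
\]
By~\eqref{eq:norm}, $\norm{\Delta_i^+}\le(\theta_0+o(1))\delta\le\delta$. Moreover $\Delta^+=V\Lambda+A(\Lambda-I)$, where $\Lambda$ is diagonal with entries $\norm{A_i+V_i}^{-1}=1+O(\delta)$. Since $\norm B=o(1)$, we get $\norm{\Delta^+}\le\theta_0\norm\Delta+o(1)\le2\norm A$. So the iterates stay in $\cN$.

Let $\Delta^*=-\cP B^*/\gamma$. By~\eqref{eq:proj}, \eqref{eq:norm} and Lemma~\ref{lem:grad},
\[
\norm{\Delta^+-\Delta^*}_F\le(\theta_0+o(1))\norm{\Delta-\Delta^*}_F+o(\norm{B^*}_F)+\negl.
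\]
Iterate this with $\theta=(1+\theta_0)/2$, and use $A+\Delta^*=W^*+o_F(q\sqrt m)$. This proves (a). The same recursion shows that gradient descent attains the finer errors in Theorem~\ref{thm:signed} (ii) and (iii), provided that the constant in (ii) is positive.

\subsection{Case (b): Non-negative codes}

Here $\gamma=\nu=\kappa_2$, $\bar\sigma=\kappa_1$ and $c_1=2\kappa_2$. For now, allow any $\eta$ with $1/(k\kappa_2)\le\eta=O(1)$. Then $\tau_i=1+O(\eta k\delta)$. The matrix $U=\Delta(I-\eta L)-\eta B$ has columns of norm $O(\eta k\delta)$, and~\eqref{eq:norm} gives
\begin{equation}\label{eq:col}
\Delta_i^+=(\cP U)_i+O\bigl(\eta k\delta\,(\norm{U_i}+\norm{\Delta_i})\bigr).
\end{equation}
We have $\norm U_F=O(k\norm\Delta_F+q\sqrt m)$ and $k^2\delta\to0$. With~\eqref{eq:proj}, this yields
\begin{equation}\label{eq:step}
\Delta^+=\Delta(I-\eta L)-2\eta\kappa_2q\Phi+\eta\,o_F(\norm\Delta_F+q\sqrt m).
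\end{equation}

Now take $\eta=1/(k\kappa_2)$. Put $c=\eta qm\kappa_1^2$, so that $0\le c\le1-1/k+1/(m-1)$. Let $v=\Delta\one/m$ be the mean column of $\Delta$. By~\eqref{eq:col},
\[
\Delta_i^+=(1-1/k)\Delta_i-c(I-A_iA_i^T)v+o(\delta/k).
\]
Averaging over $i$ and using $\norm{AA^T}=O(1)$ gives $\norm{v^+}\le(1-1/k-c)\norm v+o(\delta/k)$. Adding the two bounds, we obtain
\[
\max_i\norm{\Delta_i^+}+\norm{v^+}\le(1-1/k)\bigl(\max_i\norm{\Delta_i}+\norm v\bigr)+o(\delta/k).
\]
The bound $\max_i\norm{\Delta_i}+\norm v\le\delta$ holds initially, so it is preserved. Thus the iterates stay in $\cN$.

Finally, $\norm{I-\eta L}\le1-1/k$. The matrix $\Delta^*=-2q\Phi$ satisfies $\eta\Delta^*L=-2\eta\kappa_2q\Phi+O_F(q)$, and $q=o(q\sqrt m/k)$. So~\eqref{eq:step} gives
\[
\norm{\Delta^+-\Delta^*}_F\le\Bigl(1-\frac1{2k}\Bigr)\norm{\Delta-\Delta^*}_F+o(q\sqrt m/k).
\]
Iterating proves (b). \qed

\paragraph{The step size}
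Theorem 4 (iii) of~\cite{nwh} is stated with $\zeta=\Theta(m/k)$, that is, with $\eta=\Theta(1)$. This step size cannot be kept as $k$ grows. Take $W_i=\nor(A_i+a)$ with $\norm a=1/(2\sqrt m)$. Then $\Delta=a\one^T+O_F(m^{-1/2})$, so $\norm\Delta_F\to1/2$. By~\eqref{eq:step},
\[
\norm{\Delta^+}_F=\tfrac12\bigl|1-\eta\kappa_2-\eta(k-1)\kappa_1^2\bigr|+o(1).
\]
For large $k$, one step therefore multiplies the error by $\Theta(k)$.

\section{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

We may assume that $\norm\Delta_F=O(q\sqrt m)=o(1)$, since otherwise there is nothing to prove. Then $\norm W=O(1)$. With probability $1-\negl$, the code equals $z+b_S$ on $S$ and vanishes elsewhere.

We compare the matrices of Appendix~\ref{app:grad} with those for hard thresholding at $b=0$. Put $\Gamma=\kappa_1(\one b^T+b\one^T)+bb^T$. The matrix $X$ is unchanged. The matrices $Y$ and $Z$ increase by
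\[
\Gamma_{S\times S}+\kappa_1(N\one b_S^T+b_S\one^TN^T)\qquad\text{and}\qquad\kappa_1\one b_S^TM,
\]
respectively. The diagonal entries of these increments change $\gamma_i$ and $\nu_i$ by $o(1)$.

Let $\hat N=W^TA-I$ and $\hat M=W^TW-I$. Both have norm $O(1)$, and $\sum_j\hat N_{jj}^2=o(1)$. For $j\ne i$, the averaged $(j,i)$ entries of $N\one b_S^T$ and $\one b_S^TM$ are
\[
qb_i\Bigl(\hat N_{jj}+\hat N_{ji}+q'\sum_{l\ne i,j}\hat N_{jl}\Bigr)\qquad\text{and}\qquad q\Bigl(b_j\hat M_{ji}+q'\sum_{l\ne i,j}b_l\hat M_{li}\Bigr).
\]
Since $\norm b_\infty=o(1)$ and $k=o(\sqrt m)$, both matrices are $o_F(q\sqrt m)$. So is the diagonal part of $q\Gamma$.

The $i$th diagonal entry of $W^TW\Gamma$ is $\kappa_1b_i(W^TW\one)_i+(\kappa_1+b_i)(W^TWb)_i$. These entries form a vector of norm $o(\sqrt m)$, so $\cP_W(W\Gamma)=W\Gamma+o_F(\sqrt m)$. Equation~\eqref{eq:stat} therefore becomes
\[
\Delta L+qW\Gamma+2\kappa_2q\Phi=o_F(q\sqrt m).
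\]
Multiply on the right by the projector $Q$ onto $\{\one,b\}^\perp$. We have $\Gamma Q=0$, $LQ=\kappa_2Q$ and $\Phi Q=\Phi+O_F(1)$. Hence $\Delta Q=-2q\Phi+o_F(q\sqrt m)$, which proves the proposition. \qed

\end{document}
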